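# On a Convex, Robust and Proper Risk for Learning from Corrupted Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric losses tolerate unknown corruption of binary labels, but they are non-convex when nonnegative, and their pointwise risk minimizers forget the class probability. This paper shows that robustness requires neither sacrifice, for any number of classes. First, we introduce the spherical barrier risk. It is nonnegative and convex, and any invertible mutual contamination changes it only by an additive constant. Second, we show that its minimizer determines the class probabilities up to the projective ambiguity inherent in corrupted data. We also prove an excess risk bound that depends on neither the distribution nor the noise. Third, we prove that the barrier is essentially unique: among centrally symmetric convex bodies, only ellipsoids never create spurious stationary points. Finally, we give polynomial-time learning guarantees in which the noise affects only the sample size.

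## 1. Introduction

Training labels are often wrong in ways that the learner cannot measure. In this situation, three properties of a training objective are desirable.

- It should be **robust**: corrupted and clean data should rank all predictors in the same order, even when the model is misspecified.
- It should be **convex**, so that it can be minimized.
- It should be **proper**: its minimizer should retain the class probabilities, which are needed to reject an input or to adapt to new costs.

Charoenphakdee et al. (2019) studied the robustness of symmetric losses in balanced error rate (BER) and AUC optimization, and identified two limitations. A nonnegative, nonconstant symmetric loss is not convex, and its conditional risk minimizer reveals only the more likely class. Their barrier hinge loss addresses the first limitation by confining a linear loss to an interval. It does not address the second, and it applies only to two classes. For more classes, the determinant loss of Xu et al. (2019) is robust, but it is neither convex nor proper.

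We show that all three properties can hold together. The construction replaces the interval of the barrier hinge loss by a Euclidean ball and maximizes the volume spanned by the class means. The resulting risk is the negative logarithm of an expectation over tuples of examples, so the impossibility results for margin losses do not apply. Because the ball is curved, the optimal output points in a direction that encodes the whole probability vector. Because the ball is rotation invariant, the optimization is convex. We also prove a converse: no other centrally symmetric convex body, apart from linear images of the ball, avoids spurious stationary points.

To our knowledge, no earlier risk has all three properties under mutual contamination, even for two classes. Table 1 gives a comparison.

**Table 1.** Objectives and their properties. Recovery is up to the ambiguity described in Section 2.3.

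| Objective | Convex | Robust | Recovers probabilities |
|---|---|---|---|
| Cross-entropy, squared | ✓ | × | ✓ |
| Sigmoid, ramp | × | two classes | × |
| Barrier hinge | ✓ | two classes, inside the barrier | × |
| Determinant loss of Xu et al. (2019) | × | ✓ | × |
| Spherical barrier | ✓ | ✓ | ✓ |

## 2. Preliminaries

This section fixes the notation and recalls the two notions on which the paper builds.

### 2.1. Notation

Let $P_1,\dots,P_K$, with $K\ge2$, be linearly independent class-conditional distributions on a space $\mathcal X$. Let $p(x)=(p_1(x),\dots,p_K(x))^\top$ collect their densities with respect to $\mu=\sum_kP_k$. Under a class prior $\theta$, the class probability is $\eta_k=\theta_kp_k/\sum_j\theta_jp_j$. The BER of a classifier is the average of its $K$ classwise error rates.

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{sym}M=(M+M^\top)/2$.

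### 2.2. Symmetric Losses

A margin loss is symmetric if $\ell(z)+\ell(-z)$ is constant (du Plessis et al., 2014; Ghosh et al., 2015). The only convex examples are affine, such as the unhinged loss $1-z$ (van Rooyen et al., 2015). The barrier hinge loss is affine on an interval and rises steeply outside it. Multiclass versions of the symmetric condition give robustness to uniform label noise (Ghosh et al., 2017; Lemire Paquin et al., 2026).

### 2.3. Learning from Corrupted Labels

In the mutual contamination model (Scott et al., 2013; Katz-Samuels et al., 2019), the examples labeled $j$ are drawn from

$$Q_j=\sum_kT_{jk}P_k,$$

where $T$ is an unknown invertible row-stochastic matrix. The model includes invertible class-conditional label noise. For $K=2$, the rows of $T$ are $(\pi,1-\pi)$ and $(\pi',1-\pi')$, and we assume $\det T=\pi-\pi'>0$ (Menon et al., 2015).

The family $(Q_j)$ could itself be the clean family. Hence, without further assumptions, corrupted data determine $p$ only up to an invertible linear map. Equivalently, they determine $\eta$ only up to a projective map.

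## 3. The Spherical Barrier Risk

In this section, we define the risk and show that it is convex and robust.

**Related work:** The multiplicativity of the determinant was used against unknown noise by Kong (2020) and Xu et al. (2019), with predictions in the probability simplex. Chen et al. (2025) use Gram determinants, also with a fixed kernel, to score the reliability of data. Our robustness identity rests on the same fact. The new step is to optimize under a Euclidean barrier, in the spirit of the vector relaxation of Goemans and Williamson (1995). Our main results are the consequences of this choice in Sections 4–6.

Loss correction is a different route, which requires $T$ or an estimate of it (Patrini et al., 2017; Li et al., 2021). Least squares over a linear space transforms linearly under class-conditional noise. However, its risk is not invariant, and its solution depends on the input marginal, which mutual contamination can change.

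An *embedding* is a measurable map $u$ from $\mathcal X$ into the closed unit ball of a separable real Hilbert space. Its *similarity* is $\kappa(x,x')=\langle u(x),u(x')\rangle$. Similarities form a convex set, as one sees by taking direct sums of embeddings.

**Definition 1.** Let $m_k=\mathbb E_{P_k}[u]$, and let $M=M(u)$ be the matrix with rows $m_k^\top$. Put $G=MM^\top$, so that $G_{jk}=\mathbb E_{P_j}\mathbb E_{P_k}[\kappa]$. The *spherical barrier risk* is

$$R(u)=-\frac1K\log\det G .$$

The corrupted risk $R_{\rm Corr}$ is defined in the same way from $Q_1,\dots,Q_K$.

The next theorem gives the first two properties. All proofs are in the Appendix.

**Theorem 2.** *The risks $R$ and $R_{\rm Corr}$ are nonnegative convex functions of $\kappa$. For every embedding,*

$$R_{\rm Corr}(u)=R(u)-\frac2K\log|\det T| .$$

Thus the clean and corrupted excess risks coincide in every model, including neural networks. Section 5 gives an equivalent formulation that is convex in $u$ itself.

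To see the connection with symmetric losses, let $u$ take values in $\mathbb R^K$ and draw $X_k\sim P_k$ independently. By multilinearity,

$$\det M=\mathbb E\det[u(X_1),\dots,u(X_K)],\qquad R(u)=-\frac2K\log|\det M| .$$

The loss $(1-\det[u(X_1),\dots,u(X_K)])/2$ lies in $[0,1]$. Its values before and after exchanging two labels add up to one.

## 4. Theoretical Properties of the Spherical Barrier Risk

In this section, we identify the risk minimizer and then control approximate minimizers.

### 4.1. Recovery of the Class Probability

**Theorem 3.** *There is an invertible matrix $A$ such that, with $\lambda(x)=\|Ap(x)\|$, the embedding*

$$u^*(x)=\frac{Ap(x)}{\lambda(x)}$$

*minimizes $R$, and therefore $R_{\rm Corr}$ for every $T$. Every minimizer equals $u^*$ almost everywhere, up to a linear isometry. Its class means $m_k^*$ satisfy*

$$p_k(x)=\lambda(x)\langle m_k^*,u^*(x)\rangle,\qquad\text{and hence}\qquad
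\eta_k(x)=\frac{\theta_k\langle m_k^*,u^*(x)\rangle}{\sum_j\theta_j\langle m_j^*,u^*(x)\rangle}. \tag{1}$$

In words, the likelihood of a class is proportional to the average learned similarity between $x$ and that class. The matrix $A$ is the $L_1$ position of Lewis (1978). The normalization of $Ap$ resembles that of the spherical scoring rule (Gneiting and Raftery, 2007).

The function $u^*$ is learned from corrupted data alone. All the ambiguity of Section 2.3 is confined to the $K$ vectors $m_k^*$.

For two classes, Theorem 3 yields an ordinary symmetric margin loss that recovers probabilities when it is used in the AUC risk.

**Corollary 4.** *Let $\ell(z)=(1-\sin z)/2$, so that $\ell(z)+\ell(-z)=1$. The clean and corrupted AUC risks*

$$\mathbb E_{P_1}\mathbb E_{P_2}[\ell(g(X)-g(X'))]\quad\text{and}\quad\mathbb E_{Q_1}\mathbb E_{Q_2}[\ell(g(X)-g(X'))]$$

*have the same nonempty set of minimizers. For each minimizer $g$, formula (1) holds with $u^*=(\sin g,\cos g)$.*

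### 4.2. Excess Risk Bound

The proof of Theorem 3 shows that $d\nu=\lambda\,d\mu/K$ is a probability measure.

**Theorem 5.** *Let $u$ have finite corrupted excess risk $\Delta=R_{\rm Corr}(u)-R_{\rm Corr}(u^*)$. There is a linear isometry $J$ such that*

$$\mathbb E_\nu\|u-Ju^*\|^2\le\Delta .$$

*Moreover,*

$$\frac1K\int\max_k\big|p_k-\lambda\langle m_k,u\rangle\big|\,d\mu\le2\sqrt\Delta+\sqrt K\,\Delta .$$

It follows that a single embedding serves every cost-sensitive problem, including classification with a reject option.

**Corollary 6.** *Fix a prior $\theta$ and costs $c(a,k)$ for finitely many actions $a$. Suppose that $\|\hat m_k-m_k\|\le\tau$ for all $k$. The rule*

$$x\mapsto\arg\min_a\sum_k\theta_k\,c(a,k)\langle\hat m_k,u(x)\rangle$$

*has clean expected cost at most $C(2\sqrt\Delta+\sqrt K\Delta+\tau)$ above the Bayes cost, where*

$$C=K\max_{a,a'}\sum_k\theta_k|c(a,k)-c(a',k)| .$$

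For BER we have $C=2$. The means can be estimated from $O(\tau^{-2}\log K)$ clean examples per class, whatever the input dimension and the noise. For binary BER no clean examples are needed, since the rule uses only the direction of $m_1-m_2$, which corruption preserves.

There is also a guarantee when the model is far from $u^*$.

**Proposition 7.** *Let $R(u)<\infty$, and let $o_1,\dots,o_K$ be the rows of $G^{-1/2}M$. The classifier $\arg\max_k\langle o_k,u(x)\rangle$ has BER at most $2R(u)$.*

*Suppose further that a model contains the one-hot encoding of a classifier $f$ whose classwise errors are at most $1/4$. If $u$ minimizes $R_{\rm Corr}$ in that model, then this BER is at most $12\,{\rm BER}(f)$.*

## 5. The Choice of the Barrier

We now optimize directly over outputs in $\mathbb R^K$. In a convex class $\mathcal U$, the derivative of $R$ at $u$ toward $u'$ is $-\frac2K\operatorname{tr}(M^{-1}(M'-M))$, where $M'=M(u')$. Accordingly, when $M$ is invertible, define

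$${\rm gap}(u)=\sup_{u'\in\mathcal U}\frac1K\operatorname{tr}(M^{-1}M')-1 .$$

We call $u$ *stationary* if $M$ is invertible and ${\rm gap}(u)=0$.

**Theorem 8.** *Let $\mathcal U$ be a convex class of embeddings into $\mathbb R^K$ that is closed under orthogonal transformations of the output.*

*(i) If $M(u)$ is invertible, then $R(u)-\inf_{\mathcal U}R\le2\log(1+{\rm gap}(u))$. In particular, every stationary point is a global minimizer.*

*(ii) Let $v_k$ denote the rows of a symmetric matrix $V$. The convex function*

$$R^+(u)=\frac2K\sup_{V\succ0}\Big\{\log\det V+\sum_k\mathbb E_{P_k}\big[1-\langle v_k,u\rangle\big]\Big\}$$

*satisfies $R^+\ge R$ and has the same infimum over $\mathcal U$ as $R$.*

*Both statements also hold for corrupted and for empirical distributions.*

Part (ii) expresses the method as an unhinged loss inside a ball, with class codes $v_k$ chosen adversarially. Part (i) is related to results on low-rank factorizations of semidefinite programs (Journée et al., 2010).

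Other barriers are equally robust, since the identity in Theorem 2 does not use the ball. For instance, a barrier hinge constraint on each coordinate gives a cube. The next theorem shows that every such choice loses the property in part (i).

**Theorem 9.** *Let $B=-B\subset\mathbb R^K$ be a compact convex set with nonempty interior. Consider $R(u)=-\frac2K\log|\det M(u)|$ over all $B$-valued functions. The following are equivalent.*

*(a) For all finitely supported, linearly independent $P_1,\dots,P_K$, every stationary point is a global minimizer.*

*(b) $B$ is an ellipsoid.*

Ellipsoids differ from the ball only by a change of output coordinates. The proof optimizes separately over the two factors of a polar decomposition, a device also used by Artstein-Avidan and Putterman (2022) for positions of convex bodies.

## 6. Learning Guarantees

### 6.1. Linear-in-Parameter Models

Let $\phi:\mathcal X\to\mathbb R^d$ satisfy $\|\phi\|\le1$. Draw $n$ examples from each $Q_j$, and let the $j$th row of $\hat\Phi$ be their mean feature vector. Consider the program

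$$\min_{S\succeq0}\ -\frac1K\log\det(\hat\Phi S\hat\Phi^\top)\quad\text{subject to}\quad\operatorname{tr}S\le\Lambda^2,\quad\phi(x)^\top S\phi(x)\le1\ \text{ for all training points }x. \tag{2}$$

This is a determinant maximization problem, which interior-point methods solve in polynomial time (Vandenberghe et al., 1998).

Let $\hat S$ be feasible and within $\xi\le1/(8K)$ of optimal. Set $\hat W=(\hat\Phi\hat S\hat\Phi^\top)^{-1/2}\hat\Phi\hat S$, and let $\hat u(x)$ be the projection of $\hat W\phi(x)$ onto the unit ball.

**Theorem 10.** *Let $u_0=W_0\phi$, where $W_0\in\mathbb R^{K\times d}$, $\|W_0\|_F\le\Lambda$, and $\|u_0\|\le1$ almost everywhere. Let $s>0$ and $\sigma$ be the least singular values of $M(u_0)$ and $T$. Suppose that*

$$\zeta:=\frac{3\Lambda\sqrt K+\sqrt{2\log(K/\beta)}}{\sigma s\sqrt n}\le\frac1{4K}.$$

*Then, with probability at least $1-\beta$, the clean risk satisfies $R(\hat u)\le R(u_0)+12\zeta+\xi$.*

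The algorithm uses no information about $T$. The noise does not amplify the approximation error, and the dependence on $K$ is polynomial.

### 6.2. Linearly Separable Classes

Convex potentials can fail on separable data with noisy labels (Long and Servedio, 2010). We show that repeated minimization of our risk succeeds.

Let $K=2$ and $\|x\|\le1$. Suppose that a unit vector $w$ satisfies $w^\top(X-X')\ge2\gamma>0$ almost surely for independent $X\sim P_1$ and $X'\sim P_2$. Write $D(u)=|\det M(u)|=e^{-R(u)}$. Corruption multiplies $D$ by $\pi-\pi'$.

For a finite partition $\Pi$, let $\mathcal U(\Pi)$ consist of the functions that agree, on each cell, with an affine map of the unit ball into the unit disc. Starting from the trivial partition $\Pi_0$, repeat two steps.

1. Find $u_t\in\mathcal U(\Pi_t)$ with $D(u_t)\ge\max_{\mathcal U(\Pi_t)}D-\delta$.
2. Form $\Pi_{t+1}$ by rounding $u_t$ to a fixed $\delta$-net of the disc with $O(\delta^{-2})$ points.

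**Theorem 11.** *Let $0<\varepsilon<1$ and $\delta=\gamma^5\varepsilon^2/1800$. For some $t\le1+600\gamma^{-5}\varepsilon^{-2}$, labeling each cell $c$ of $\Pi_t$ by $\arg\max_jQ_j(c)$ gives clean BER at most $\varepsilon$.*

*From corrupted samples, BER $2\varepsilon$ is attained with probability $1-\beta$ in time polynomial in $d$, $1/\gamma$, $1/\varepsilon$, $1/(\pi-\pi')$ and $\log(1/\beta)$. Only the sample size and the numerical accuracy require a lower bound on $\pi-\pi'$.*

Learnability of this class under such noise is known (Ralaivola et al., 2006). Splitting and merging cells comes from boosting with branching programs (Mansour and McAllester, 2002; Kalai and Servedio, 2005). The point here is that every round is a convex problem whose population solutions are unchanged by corruption, up to an orthogonal transformation of the output.

## 7. Conclusion

We showed that robustness to unknown mutual contamination is compatible with convexity and with the recovery of class probabilities, for any number of classes. A Euclidean barrier achieves this. Up to linear maps, it is the only centrally symmetric barrier without spurious stationary points.

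Three limitations remain. The risk is a function of expectations rather than an average of pointwise losses. Resolving the projective ambiguity requires side information, as it does for every method. Finally, we proved Theorem 11 only for two classes.

## Appendix A. Proofs

### A.1. Proof of Theorem 2

The matrix $G$ is positive semidefinite and $G_{kk}=\|m_k\|^2\le1$. Hadamard's inequality gives $\det G\le1$, so $R\ge0$.

The map $\kappa\mapsto G$ is linear. The function $-\log\det$ is convex on the positive semidefinite cone, with value $+\infty$ at singular matrices. Hence $R$ is convex. The same arguments apply to $(Q_j)$.

Finally, the corrupted mean matrix is $TM$. Its Gram matrix $TGT^\top$ has determinant $(\det T)^2\det G$. ∎

### A.2. Proof of Theorem 3

**Construction.** Since the $p_k$ are linearly independent, $A\mapsto\int\|Ap\|\,d\mu$ is a norm on $K\times K$ matrices. Therefore

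$$\int\|Ap\|\,d\mu-\log|\det A|$$

has compact sublevel sets in the set of invertible matrices. Let $A$ be a minimizer, and define $\lambda$ and $u^*$ as in the statement. We have $\lambda>0$ almost everywhere because $\sum_kp_k=1$.

For any matrix $E$, differentiate along $(I+tE)A$ at $t=0$, which dominated convergence permits. This gives $\int\lambda\langle u^*,Eu^*\rangle\,d\mu=\operatorname{tr}E$. Hence

$$\int\lambda\,u^*u^{*\top}d\mu=I,\qquad\int\lambda\,d\mu=K. \tag{3}$$

Since $p=\lambda A^{-1}u^*$, equation (3) gives $M^*:=M(u^*)=A^{-1}$. Thus $p=\lambda M^*u^*$, which is (1).

**Optimality and uniqueness.** Let $u$ have finite risk, and put $\Delta=R(u)-R(u^*)$. Define

$$N=AM(u)=\int\lambda\,u^*u^\top d\mu .$$

Then $\det(NN^\top)=e^{-K\Delta}$. Write $N=VJ^\top$, where $V=(NN^\top)^{1/2}$ and $J^\top J=I$. Put $e=u-Ju^*$.

Because $\|u\|\le1=\|Ju^*\|$, we have $\langle Ju^*,u\rangle\le1-\|e\|^2/2$. The arithmetic–geometric mean inequality now gives

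$$\exp(-\Delta/2)=(\det V)^{1/K}\le\frac{\operatorname{tr}(NJ)}K=\mathbb E_\nu\langle Ju^*,u\rangle\le1-\frac12\mathbb E_\nu\|e\|^2. \tag{4}$$

Hence $\Delta\ge0$, and $\Delta=0$ forces $u=Ju^*$ almost everywhere. Theorem 2 transfers these conclusions to $R_{\rm Corr}$. ∎

### A.3. Proof of Corollary 4

For $u=(\sin g,\cos g)$, we have $\det[u(x),u(x')]=\sin(g(x)-g(x'))$. The two risks are therefore $(1-\det M)/2$ and $(1-(\pi-\pi')\det M)/2$.

The maximizer of $|\det M|$ in Theorem 3 takes values on the unit circle. After a reflection if necessary, its determinant is positive. Hence the minimizers of either risk correspond exactly to the minimizers of $R$ with $\det M>0$. Formula (1) is invariant under isometries. ∎

### A.4. Proof of Theorem 5

By Theorem 2, $\Delta$ is also the clean excess risk. We keep the notation of Section A.2. Inequality (4) gives

$$\mathbb E_\nu\|e\|^2\le2(1-\exp(-\Delta/2))\le\Delta .$$

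By (3), the coordinates of $u^*$ are orthonormal in $L^2(\lambda\,d\mu)$, and

$$(V-I)J^\top=N-J^\top=\int\lambda\,u^*e^\top d\mu .$$

Bessel's inequality yields $\|V-I\|_F^2\le K\Delta$. In particular, $\|N\|\le1+\sqrt{K\Delta}$. By (3) again,

$$\mathbb E_\nu\|(I-V)u^*\|^2=\|I-V\|_F^2/K\le\Delta .$$

Since $u^*-Nu=(I-V)u^*-Ne$, it follows that

$$\mathbb E_\nu\|u^*-Nu\|\le\sqrt\Delta+(1+\sqrt{K\Delta})\sqrt\Delta .$$

Finally, $M(u)=M^*N$, so $p_k-\lambda\langle m_k,u\rangle=\lambda\langle m_k^*,u^*-Nu\rangle$. The second claim follows from $\|m_k^*\|\le1$. ∎

### A.5. Proof of Corollary 6

Put $\hat p_k=\lambda\langle\hat m_k,u\rangle$. At a point $x$, let $a$ be the chosen action and $a^*$ a Bayes action. Since $a$ minimizes the cost computed from $\hat p$,

$$\sum_k\theta_k\big(c(a,k)-c(a^*,k)\big)p_k\le\sum_k\theta_k\big(c(a,k)-c(a^*,k)\big)(p_k-\hat p_k)\le\frac CK\max_k|p_k-\hat p_k| .$$

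Integrate with respect to $\mu$. Theorem 5 bounds the result when $\hat m_k=m_k$. Replacing $m_k$ by $\hat m_k$ adds at most $(C/K)\int\lambda\tau\,d\mu=C\tau$. ∎

### A.6. Proof of Proposition 7

The vectors $o_k$ are orthonormal, and

$$\sum_k\langle m_k,o_k\rangle=\operatorname{tr}G^{1/2}\ge K\exp(-R(u)/2).$$

Therefore $\frac1K\sum_k\mathbb E_{P_k}\|u-o_k\|^2\le2-2\exp(-R(u)/2)\le R(u)$. An error on class $k$ requires $\|u-o_k\|^2\ge1/2$. This proves the first claim.

For the one-hot encoding $u_f$, the matrix $M(u_f)$ is the confusion matrix of $f$. Let $e_k\le1/4$ be the classwise errors. Ostrowski's bound for strictly diagonally dominant matrices gives

$$|\det M|\ge\prod_k\Big(|M_{kk}|-\sum_{j\ne k}|M_{kj}|\Big)=\prod_k(1-2e_k).$$

Since $-\log(1-t)\le(2\log2)t$ on $[0,1/2]$, we get $R(u_f)\le(8\log2)\,{\rm BER}(f)$. Theorem 2 gives $R(u)\le R(u_f)$, and $16\log2<12$. ∎

### A.7. Proof of Theorem 8

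(i) For orthogonal $O$, we have $M(Ou')=M'O^\top$. The maximum of $\operatorname{tr}(M^{-1}M'O^\top)$ over $O$ is the sum of the singular values of $M^{-1}M'$. This sum is therefore at most $K(1+{\rm gap}(u))$. By the arithmetic–geometric mean inequality,

$$|\det(M^{-1}M')|^{1/K}\le1+{\rm gap}(u),$$

which is the claim.

(ii) The expression in braces is $\log\det V+K-\operatorname{tr}(V\operatorname{sym}M)$, which is affine in $u$. Hence $R^+$ is convex. The supremum equals $-\log\det\operatorname{sym}M$ when $\operatorname{sym}M\succ0$, and $+\infty$ otherwise.

We use the Ostrowski–Taussky inequality

$$\operatorname{sym}M\succ0\quad\Longrightarrow\quad\det M\ge\det\operatorname{sym}M. \tag{5}$$

It holds because the ratio of the two determinants is $\det(I+Z)$ for a skew-symmetric $Z$, whose nonzero eigenvalues come in conjugate imaginary pairs. Thus $R^+\ge R$.

If $M(u)$ is invertible, polar decomposition gives an orthogonal $O$ such that $M(Ou)$ is symmetric positive definite. Then $R^+(Ou)=R(u)$, so the infima agree. Neither part used any property of the distributions. ∎

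### A.8. Proof of Theorem 9

An invertible linear change of outputs preserves stationarity and optimality. Thus (b) implies (a) by Theorem 8. Now assume (a).

**Step 1: arbitrary vectors.** On a finite support, $M(u)=\sum_iz_iu_i^\top$, where $z_i=(P_1(\{x_i\}),\dots,P_K(\{x_i\}))^\top$ and $u_i\in B$. We claim that (a) extends to every finite spanning family of nonzero vectors $z_i\in\mathbb R^K$.

Two operations preserve stationarity and optimality. One changes the signs of $z_i$ and $u_i$ together, which is allowed because $B=-B$. The other applies a single invertible map to all the $z_i$.

Use the first operation to make some linear functional positive on every $z_i$. Choose $K$ linearly independent functionals close enough to it to remain positive on every $z_i$. Rescale each so that its values sum to one. In these coordinates, the $z_i$ come from linearly independent distributions. This proves the claim.

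**Step 2: a stationary point.** Let $h(z)=\max_{b\in B}\langle z,b\rangle$, which is a norm. Define

$$\Psi(A)=\sum_ih(Az_i)=\max_u\operatorname{tr}(AM(u)),\qquad F(A)=\Psi(A)-\log|\det A| .$$

Let $\mathcal M(A)$ be the compact convex set of matrices $M(u)$ attaining the maximum in $\Psi(A)$. The derivative of $\Psi$ at $A$ in direction $E$ is $\max_{M\in\mathcal M(A)}\operatorname{tr}(EM)$.

Since $\Psi$ is a norm, $F$ has an invertible minimizer $A_0$. For every $E$, optimality gives

$$\max_{M\in\mathcal M(A_0)}\operatorname{tr}(EM)\ge\operatorname{tr}(EA_0^{-1}).$$

By separation, $A_0^{-1}\in\mathcal M(A_0)$. Hence $\Psi(A_0)=K$, and some $u$ with $M(u)=A_0^{-1}$ is stationary. By (a),

$$|\det M(u')|\le1/|\det A_0|\quad\text{for all }u'. \tag{6}$$

**Step 3: minimizers in every orientation.** Fix an orthogonal $O$. Let $V$ minimize $F(OV)$ over symmetric positive definite matrices. A minimizer exists because $\Psi$ is a norm.

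Repeat the separation argument with directions $OE$, where $E$ is symmetric. It gives $M'\in\mathcal M(OV)$ with $\operatorname{sym}(M'O)=V^{-1}$. Therefore $\Psi(OV)=\operatorname{tr}(VM'O)=K$. By (5) and (6),

$$1/\det V\le|\det M'|\le1/|\det A_0| .$$

Thus $F(OV)\le F(A_0)$. In other words, every orthogonal matrix is the orthogonal polar factor of some global minimizer of $F$.

**Step 4: generic weights.** Choose a dense sequence $y_1,y_2,\dots$ in the unit sphere that starts with the standard basis. For $n\ge K$, take $z_i=t_iy_i$ for $i\le n$, with $t_i\in(2^{-i},2^{1-i})$.

The function $t\mapsto\min_AF(A)$ is finite and concave on this box. Choose $t$ at which it is differentiable. Each minimizer $A$ supplies the supergradient $(h(Ay_i))_{i\le n}$, so this vector is the same for all minimizers. By Step 3, for every $O$ there is a minimizer $OV_{n,O}$ with $V_{n,O}\succ0$, and

$$h(OV_{n,O}\,y_i)=h(V_{n,I}\,y_i)\qquad(i\le n).$$

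Uniformly in $n$, we have $\Psi(A)\ge2^{-K}\sum_{i\le K}h(Ay_i)$ and $F(I)\le2\max_{\|y\|=1}h(y)$. All these minimizers therefore lie in one compact set of invertible matrices.

Pass to a subsequence along which $V_{n,I}\to V_I$. For each fixed $O$, pass to a further subsequence along which $V_{n,O}\to V_O\succ0$. By density,

$$h(OV_O\,y)=h(V_I\,y)\quad\text{for all }y\in\mathbb R^K. \tag{7}$$

**Step 5: the symmetry group.** Let $\Gamma$ be the group of linear isometries of $h$, which is a compact Lie group. By (7), $OV_OV_I^{-1}\in\Gamma$ for every $O$. Hence the smooth map that sends $L\in\Gamma$ to the orthogonal polar factor of $LV_I$ is onto the orthogonal group. By Sard's theorem, $\dim\Gamma\ge K(K-1)/2$.

A compact linear group preserves some inner product. Thus $\Gamma$ is a full-dimensional closed subgroup of the orthogonal group of that inner product, and so it contains all its rotations. Since $K\ge2$, these rotations act transitively on its unit sphere. Therefore $h$ is a Euclidean norm, and $B$ is an ellipsoid. ∎

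### A.9. Proof of Theorem 10

**Uniform convergence.** Let $u_W$ be the projection of $W\phi$ onto the unit ball of $\mathbb R^K$, where $\|W\|_F\le\Lambda$. By rotation invariance, the functions $\langle v,u_W\rangle$ with $\|v\|=1$ are exactly the first coordinates of the maps $u_W$. They therefore have the form $f(W\phi)$ for one fixed 1-Lipschitz function $f$.

For independent signs $\epsilon_i$ and $\epsilon_{ik}$, the vector-contraction inequality (Maurer, 2016) gives

$$\mathbb E\sup_W\sum_i\epsilon_if(W\phi(x_i))\le\sqrt2\,\mathbb E\sup_W\sum_{i,k}\epsilon_{ik}(W\phi(x_i))_k\le\Lambda\sqrt{2Kn}.$$

Apply symmetrization, McDiarmid's inequality and a union bound over the $K$ samples. With probability $1-\beta$, every row of the empirical mean matrix $\hat M(u_W)$ is within $\sigma s\zeta$ of the corresponding row of $TM(u_W)$, for all $W$.

Put $\bar M=T^{-1}\hat M$, and define $\bar G$ and $\bar R$ from $\bar M$. On this event,

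$$\|\bar M(u_W)-M(u_W)\|_F\le s\sqrt K\zeta. \tag{8}$$

**Conditioning of the solution.** Associate with a feasible $S$ the matrix $T^{-1}\hat\Phi S\hat\Phi^\top T^{-\top}$. Up to an additive constant, the objective of (2) is $-\frac1K\log\det$ of this matrix. Denote the matrix by $\bar G_0$ for $S=W_0^\top W_0$, by $\bar G_1$ for an exact solution, and by $\bar G_2$ for $\hat S$.

The matrix $W_0^\top W_0$ is feasible almost surely. By (8) and $\sqrt K\zeta\le1/4$, we have $\bar G_0\succeq(s^2/2)I$. In particular, (2) has a finite value. First-order optimality gives

$$\operatorname{tr}(\bar G_1^{-1}\bar G_0)\le K,\qquad\operatorname{tr}(\bar G_1^{-1}\bar G_2)\le K .$$

The first inequality implies $\operatorname{tr}\bar G_1^{-1}\le2K/s^2$. By the second inequality and $\xi$-optimality, the eigenvalues $r_i$ of $\bar G_1^{-1}\bar G_2$ satisfy

$$\sum_i(r_i-1-\log r_i)\le K\xi\le1/8 .$$

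Each term is nonnegative, so every $r_i\ge1/2$. Hence $\operatorname{tr}\bar G_2^{-1}\le4K/s^2$.

We have $\hat W^\top\hat W\preceq\hat S$. Thus $\|\hat W\|_F\le\Lambda$, and the projection is inactive on the training points. Also $\hat\Phi\hat W^\top=(\hat\Phi\hat S\hat\Phi^\top)^{1/2}$. Consequently $\bar G(\hat u)=\bar G_2$, and $\bar R(\hat u)\le\bar R(u_0)+\xi$.

**Comparison of risks.** Mirsky's inequality states that the ordered singular values of two matrices differ, in Euclidean norm, by at most the Frobenius distance between the matrices.

Let $t_i$ be the singular values of $\bar M(\hat u)$, and let $t_i+d_i$ be those of $M(\hat u)$. By (8) and Cauchy–Schwarz,

$$\sum_i\frac{|d_i|}{t_i}\le s\sqrt K\zeta\cdot\frac{2\sqrt K}s=2K\zeta\le\frac12 .$$

Using $-\log(1-t)\le2t$ on $[0,1/2]$, we obtain $R(\hat u)\le\bar R(\hat u)+8\zeta$.

All singular values of $M(u_0)$ are at least $s$, so the corresponding sum for $u_0$ is at most $K\zeta$. Hence $\bar R(u_0)\le R(u_0)+4\zeta$. Combining the three risk inequalities completes the proof. ∎

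### A.10. Proof of Theorem 11

Since $Q_1-Q_2=(\pi-\pi')(P_1-P_2)$, the stated classifier on a partition $\Pi$ has BER

$$b(\Pi)=\frac12\sum_c\min\{P_1(c),P_2(c)\}.$$

Let $D_\Pi$ be the maximum of $D$ over disc-valued functions that are constant on each cell. Rounding moves each row of $M$ by at most $\delta$ and keeps it in the disc. It therefore changes $D$ by at most $2\delta$, and

$$D_{\Pi_{t+1}}\ge\max_{\mathcal U(\Pi_t)}D-3\delta. \tag{9}$$

The embedding $(1,w^\top x)/\sqrt2$ has $D\ge\gamma$. Hence $\gamma\le1$ and $D_{\Pi_1}\ge\gamma/2$.

**Progress in one round.** Suppose that $D_\Pi\ge\gamma/2$ and $b(\Pi)>\varepsilon$. Ignore null cells and put $z_c=(P_1(c),P_2(c))^\top$.

Apply Section A.2 to the distributions induced on the cells. It gives an optimal cellwise constant embedding $u_c^*=Az_c/\|Az_c\|$ with $M^*=A^{-1}$. Since these matrices are $2\times2$,

$$\|A\|=\|M^*\|\,|\det A|\le\sqrt2\,|\det A|\le3/\gamma .$$

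Let $y_c=(\int_cw^\top x\,dP_1,\int_cw^\top x\,dP_2)^\top$. The margin assumption gives $|\det[z_c,y_c]|\ge2\gamma P_1(c)P_2(c)$. Choose a unit vector $v_c\perp u_c^*$ with $\langle v_c,Ay_c\rangle\ge0$. Then

$$\langle v_c,Ay_c\rangle=\frac{|\det A|\,|\det[z_c,y_c]|}{\|Az_c\|}\ge\frac{\sqrt2\,\gamma P_1(c)P_2(c)}{P_1(c)+P_2(c)}\ge\frac\gamma{\sqrt2}\min\{P_1(c),P_2(c)\}.$$

Thus $E=\sum_cAy_cv_c^\top$ satisfies $\operatorname{tr}E\ge\sqrt2\,\gamma\varepsilon$. Since $\sum_c\|y_c\|\le2$, it also satisfies $\|E\|\le6/\gamma$.

Put $a=\gamma^3\varepsilon/74$. On the cell $c$, define

$$u(x)=\sqrt{1-a^2}\,u_c^*+a\,(w^\top x)\,v_c .$$

Then $u\in\mathcal U(\Pi)$ and $AM(u)=\sqrt{1-a^2}\,I+aE$. Consequently,

$$\det(AM(u))=1-a^2+a\sqrt{1-a^2}\operatorname{tr}E+a^2\det E\ge1+a\gamma\varepsilon-\frac{37a^2}{\gamma^2}=1+\frac{\gamma^4\varepsilon^2}{148}.$$

Hence $D(u)\ge D_\Pi+\gamma^5\varepsilon^2/296$. By (9), every round $t\ge1$ with $b(\Pi_t)>\varepsilon$, up to the first success, increases $D_{\Pi_t}$ by at least $\gamma^5\varepsilon^2/600$. Since $D\le1$, the bound on $t$ follows.

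**Implementation from samples.** On $\mathcal U(\Pi_t)$, the corrupted mean matrix depends only on the masses and first moments of $O(\delta^{-2})$ cells. An affine map of the ball into the disc has constant and linear parts of norm at most one.

Use fresh samples in each round, and apply Hoeffding's inequality with a union bound. Polynomially many samples then estimate both rows of the corrupted mean matrix within $\delta(\pi-\pi')/8$, uniformly over $\mathcal U(\Pi_t)$. The corrupted determinant is estimated within $\delta(\pi-\pi')/4$. Maximizing the empirical $|\det|$ to accuracy $\delta(\pi-\pi')/2$ therefore implements step 1.

By the proof of Theorem 8(ii), this maximization amounts to maximizing the concave function $\sqrt{\det\operatorname{sym}\hat M}$ subject to $\operatorname{sym}\hat M\succeq0$. By the S-lemma, the constraint that an affine map sends the ball into the disc is semidefinite representable. Each round is thus a convex program of polynomial size.

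Finally, the same samples estimate the corrupted BER of every cellwise classifier within $\delta(\pi-\pi')/8$. The corrupted BER equals $(\pi-\pi')$ times the clean BER plus a constant. Selecting the empirically best cellwise classifier over all rounds gives clean BER at most $\varepsilon+\delta\le2\varepsilon$. ∎
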